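\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoND}{\mathsf{PoND}}

\title{Multi-Tier Non-Discriminatory Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study team contracts in which a principal must pay her contractors equally, or within a wage ratio $\beta$, but a contractor may itself be a firm bound by the same rule. Under direct hiring, equal pay is known to cost the principal a worst-case factor of $\Theta(\log n/\log\log n)$ with $n$ agents. We determine this \emph{price of non-discrimination} for every larger number of tiers, assuming binary actions, a submodular reward function, and a single employer for each agent and firm.
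If the firms are cooperatives that pass on all their income, the price with $d\ge2$ tiers is $\max\{\lambda_d(n)-\lambda_d(\beta+\lambda_d(n)),0\}$ up to an absolute additive constant. Here $\lambda_2=\log^*,\lambda_3=\log^{**},\ldots$ is the inverse Ackermann hierarchy. For fixed $\beta$, the number of tiers needed for a bounded price is therefore the inverse Ackermann function $\alpha(n)$, up to an additive constant. With that many tiers, any team whose members need only small shares can be hired at almost its unconstrained payroll, for any monotone reward function.
If instead the firms maximize profit and make private offers, the price is $\Theta(\sqrt{1+\log n/\log(2\beta)})$, whether two tiers or arbitrarily many are allowed.
\end{abstract}

\section{Introduction}

Contract theory asks how payments that depend on an outcome can motivate effort that cannot be observed \cite{holmstrom79}. In its multi-agent version \cite{holmstrom82,bfn06,defk23}, a principal promises each member of a team a share of the reward from a joint project. The cheapest way to motivate a team is to make every member exactly indifferent between working and shirking, and the resulting shares can be far apart.

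Many organizations do not allow such differences. Ding, Li and Sun \cite{dls26} modeled this by a \emph{wage ratio} $\beta$, an upper limit on the ratio between the highest and the lowest payment. They measured its effect by the \emph{price of non-discrimination}, the worst-case factor by which the principal's utility falls. For equal pay and submodular rewards the price is $\Theta(\log n/\log\log n)$ \cite{dls26,fgps26}, and it becomes bounded only when the wage ratio is polynomial in $n$ \cite{dls26}.\footnote{All logarithms are to base 2 unless a base is shown.}

These bounds assume that the principal hires everybody herself. In practice a pay rule usually stops at the boundary of the firm, and the boundary can be moved. Two of the examples that motivate \cite{dls26} have several tiers: Mondragon is a federation of cooperatives, and most McDonald's restaurants belong to franchisees. Labor economists have long pointed to internal pay equity as a reason for contracting work out \cite{at96,weil14,gs17}.

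The effect on the theory is immediate. The hard instance of \cite{dls26} consists of groups of $1,2,4,\ldots$ identical agents, and every group needs the same total payment. Let each group form a cooperative that divides its income equally, and let the principal pay all cooperatives the same amount. Nobody discriminates among his or her own contractors, yet every agent receives exactly his payment in the optimal unconstrained contract.

In this paper we ask what non-discrimination costs when the organization can adapt in this way. The rule still applies everywhere: the principal and every firm must treat all their direct contractors alike, whether these are individuals or firms. The answer depends on the number of tiers and on whether the intermediate firms keep a profit.

\subsection{Contribution}

We work in the model of \cite{dls26}, with binary actions and a monotone submodular reward function unless we say otherwise. We replace the single contract by a tree of contracts, so each agent and each firm has one employer. Table~\ref{tab:results} lists the bounds.

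\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Firms & Tiers, wage ratio & Price & Reference\\
\hline
none & $d=1$, $\beta=1$ & $\Theta(\log n/\log\log n)$ & \cite{dls26,fgps26}\\
\hline
cooperatives & $d=2$, $\beta=1$ & $\log^*n-\log^*\log^*n\pm O(1)$ & Theorem~\ref{thm:main}\\
cooperatives & $d\ge2$, any $\beta$ & $\max\{\Lambda_d(n,\beta),0\}\pm O(1)$ & Theorem~\ref{thm:main}\\
cooperatives & $d\ge\max\{2,\alpha(n)\}$, any $\beta$ & $O(1)$ & Corollary~\ref{cor:depth}\\
\hline
for-profit & $d\ge2$, any $\beta$ & $\Theta\big(\sqrt{1+\log n/\log(2\beta)}\big)$ & Theorem~\ref{thm:profit}\\
\hline
\end{tabular}
\caption{The price of non-discrimination for $n$ agents with binary actions and submodular rewards. Here $\Lambda_d(n,\beta)=\lambda_d(n)-\lambda_d(\beta+\lambda_d(n))$. All hidden constants are absolute, and all lower bounds hold for additive rewards.}
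\label{tab:results}
\end{table}

We first consider \emph{cooperatives}, which distribute everything they receive. Let $\PoND_d(n,\beta)$ be the price with at most $d$ tiers. Write $\lambda_1=\lceil\log\rceil$, $\lambda_2=\log^*$, $\lambda_3=\log^{**}$, and so on.

\medskip
\noindent\textbf{Main Result 1:} For all $n\ge2$, $d\ge2$ and $\beta\ge1$,
\[
\PoND_d(n,\beta)=\max\big\{\lambda_d(n)-\lambda_d(\beta+\lambda_d(n)),\,0\big\}\pm O(1).
\]

Thus one tier of cooperatives lowers the price of equal pay from nearly $\log n$ to about $\log^*n$, and each further tier adds a star. With two tiers, a wage ratio of $\log n$, or of any fixed iterate of the logarithm, already gives a bounded price. For fixed $d$ and $\beta$, the leading term $\lambda_d(n)$ remains correct for XOS rewards with combinatorial actions, the setting of \cite{fgps26}. The error term is absolute but not small, so the result describes growth rates.

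No fixed number of tiers makes the price of equal pay bounded. Our second result locates the depth at which it becomes bounded, and shows that at this depth the rule hardly restricts large teams.

\medskip
\noindent\textbf{Main Result 2:} For fixed $\beta$ and $n\to\infty$, the price with cooperatives is bounded with $\alpha(n)$ tiers and tends to infinity with $\alpha(n)-3$ tiers. Moreover, for \emph{any} monotone reward function, $\alpha(n)$ tiers of equal pay can hire any affordable team whose members each need a share of at most $\varepsilon\le 8^{-7}$, at an extra payroll of $O(\varepsilon^{1/7})$.
\medskip

The second statement allows arbitrary complementarities, under which the principal may be unable to dismiss anyone. For general monotone rewards we also show that, for fixed $d\ge3$, equal pay with $d$ tiers multiplies the payroll of a given team by $(1+o(1))\lambda_{d-1}(n)$ in the worst case.

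Finally, we consider \emph{for-profit} firms, whose offers are seen only by their own contractors. Such a firm is tempted to keep its share and rely on the rest of the organization.

\medskip
\noindent\textbf{Main Result 3:} With for-profit firms the price is $\Theta\big(\sqrt{1+\log n/\log(2\beta)}\big)$. Two tiers attain this bound, and it holds for any larger number of tiers.
\medskip

So under equal pay the worst-case prices of direct hiring, of for-profit subcontracting, and of a two-tier federation of cooperatives are of order $\log n/\log\log n$, $\sqrt{\log n}$ and $\log^*n$, respectively.

\subsection{Related Work}

\paragraph{Multi-agent contracts.}
Moral hazard in teams goes back to Holmstr\"om \cite{holmstrom82}, and its combinatorial study to Babaioff, Feldman and Nisan \cite{bfn06}. D\"utting, Ezra, Feldman and Kesselheim gave constant-factor approximations for submodular and XOS rewards \cite{defk23} and introduced the multi-agent model with combinatorial actions \cite{defk25}. Our XOS extension uses their scaling argument \cite{defk25b}.

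\paragraph{Fairness in contracts.}
The closest work is that of Ding, Li and Sun \cite{dls26}. They placed the price of equal pay between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For $\beta=n^\delta$ with constant $0<\delta<1$, they placed it between $1/(\delta+o(1))$ and $\lceil1/\delta\rceil+1$. We follow their plan of dividing the optimal team into affordable groups, and we reuse their dyadic partition and a variant of their hard instance. Independently, Feldman, Gal-Tzur, Ponitka and Schlesinger \cite{fgps26} proved the tight bound $\Theta(\log n/\log\log n)$, even for XOS rewards with combinatorial actions. Ezra, Feldman, Molina and Schlesinger \cite{efms26} completed the bound $\Theta(\sqrt n)$ for subadditive rewards. Other work studies non-discrimination with individual outcomes \cite{fmx24}, envy-free team contracts \cite{ccl25}, and anonymous contracts \cite{bdlpr26}. In all of these papers the principal contracts with the agents directly.

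\paragraph{Delegation and hierarchies.}
Economists have compared centralized with delegated contracting, mostly for few agents; see \cite{mp98} and the survey \cite{mookherjee06}. Bai et al.\ \cite{bflmx25} bound the loss from hiring one agent through a profit-maximizing platform. These works do not impose a wage ratio within each firm, which is what makes intermediaries useful in our setting.

\paragraph{Inverse Ackermann tradeoffs.}
The functions $\lambda_d$ are familiar from bounded-depth superconcentrators \cite{ddpw83,pudlak94}, and our induction on depth follows the pattern of that literature. The sets of pay scales that $d$ tiers can serve resemble the Schreier families of Banach space theory \cite{aa92}, and our hard instances are modeled on the repeated averages of \cite{amt98}. We use none of these results as a black box.

\section{Preliminaries}

\paragraph{Multi-agent hidden-action setting.}
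There is a set $N$ of $n\ge2$ agents. Agent $i$ either works, at cost $c_i>0$, or shirks at no cost. If the set $S$ works, the project succeeds with probability $f(S)$, and success is worth $1$ to the principal. The function $f:2^N\to[0,1]$ is monotone with $f(\emptyset)=0$. It is \emph{submodular} if $f(S\cup\{i\})-f(S)$ does not increase as $S\subseteq N\setminus\{i\}$ grows. A submodular function is subadditive. Only the outcome is observed, so a contract specifies a share for each agent, paid upon success. We consider pure Nash equilibria and let indifferent agents work.

\paragraph{Optimal contract design.}
Agent $i$ is willing to work in the team $S\ni i$ exactly when his share is at least his \emph{threshold}
\[
a_i(S):=\frac{c_i}{f(S)-f(S\setminus\{i\})}.
\]
We only consider teams whose thresholds are finite. Let $a(S):=\sum_{i\in S}a_i(S)$ and $g(S):=(1-a(S))f(S)$. The optimal unconstrained utility is $\OPT:=\max_Sg(S)$, and we assume $\OPT>0$. If $f$ is submodular, then
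\begin{equation}\label{eq:mono}
a_i(T)\le a_i(S)\qquad\text{for all }i\in T\subseteq S.
\end{equation}

\paragraph{Non-discriminatory hierarchies.}
A \emph{pay tree} is a finite rooted tree in which every node $u$ has a share $s_u>0$. The \emph{payroll} $p_u$ of $u$ is the sum of the shares of its children, and we require $p_u\le s_u$. The share of the root is the \emph{budget} of the tree. A single node is a pay tree of depth $0$. A pay tree is \emph{$\beta$-non-discriminatory} ($\beta$-ND) if $s_v\le\beta s_{v'}$ for all siblings $v,v'$. We write ND for $1$-ND.

A \emph{hierarchy} is a pay tree of budget $1$ whose root is the principal and whose leaves are distinct agents. Its other nodes are \emph{firms}, and its depth is its number of \emph{tiers}. Agents outside the tree receive nothing and shirk. We require the set $S$ of leaves to be willing to work, that is, $s_i\ge a_i(S)$ for all $i\in S$. The principal's utility is $(1-p_{\mathrm{root}})f(S)$. Hierarchies with one tier are exactly the $\beta$-ND contracts of \cite{dls26}.

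A firm $u$ is a \emph{cooperative} if $p_u=s_u$. We think of its membership and its division of income as fixed by enforceable rules. In any hierarchy we can turn all firms into cooperatives by scaling up the shares below each firm, from the top down. This preserves the wage ratios and the principal's payroll, and it does not lower any share. So until Section~\ref{sec:profit}, where firms are strategic, we may work with $p_u\le s_u$. For the same reason, paying agents who do not work would not help the principal.

\paragraph{The price of non-discrimination.}
Let $\OPT_d(\beta)$ be the principal's best utility from a $\beta$-ND hierarchy of cooperatives with at most $d$ tiers.

\begin{definition}
The price of $\beta$-non-discrimination with $d$ tiers, $\PoND_d(n,\beta)$, is the supremum of $\OPT/\OPT_d(\beta)$ over all instances with $n$ agents and submodular $f$.
\end{definition}

\paragraph{The Ackermann hierarchy.}
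For integers $x\ge0$, let $A_0(x):=2x$ and $A_d(x):=A_{d-1}^{(x)}(1)$, where the superscript denotes iteration. Thus $A_1(x)=2^x$, and $A_2(x)$ is a tower of $x$ twos. For $d\ge1$ and real $y\ge1$, define
\[
\lambda_d(y):=\min\{x\ge0:A_d(x)\ge y\},\qquad \alpha(n):=\min\{d\ge1:A_d(3)\ge n\}.
\]
For $d\ge1$, the function $A_d$ is strictly increasing, $A_d(1)=2$, $A_d(2)=4$, and $A_{d+1}(x)\ge A_d(x)\ge2^x$. In particular $\lambda_d(y)\le\lceil\log y\rceil$. The definition gives
\begin{equation}\label{eq:iter}
A_{d-1}^{(j)}(A_d(x))=A_d(x+j),\qquad A_d(3)=A_{d-1}(4),
\end{equation}
and hence
\begin{equation}\label{eq:exp}
\lambda_d(2^y)\le\lambda_d(y)+1\qquad\text{for }d\ge2.
\end{equation}
We write $\Lambda_d(n,\beta):=\lambda_d(n)-\lambda_d(\beta+\lambda_d(n))$ and $y^+:=\max\{y,0\}$.

\section{Iterated-Logarithmic PoND}\label{sec:main}

This section determines the price with cooperatives for every depth $d\ge2$ and every wage ratio.

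\begin{theorem}\label{thm:main}
For all $n\ge2$, $d\ge2$ and $\beta\ge1$,
\[
\Lambda_d(n,\beta)-8\;\le\;\PoND_d(n,\beta)\;\le\;\Lambda_d(n,\beta)^++43.
\]
The lower bound holds already for additive $f$.
\end{theorem}

The following picture explains the bound. One firm can serve, with little waste, agents whose thresholds are close to each other. A principal who pays $K$ firms equally can therefore serve about $K$ scales of thresholds. However, no agent can then receive more than $1/K$. So two tiers serve a window of thresholds from about $1/K$ down to about $2^{-K}$, and $\log^*n$ such windows reach from $1$ to $1/n$. Three tiers serve about $K$ consecutive two-tier windows, and so on. The difficulty is that every tier wastes part of the budget, and the total waste must be bounded independently of $d$.

For the upper bound, let $G$ be a set of agents with \emph{demands} $x_i>0$, and write $x(G):=\sum_{i\in G}x_i$. Let $\kappa_d(G)$ be the least budget of an ND pay tree of depth between $1$ and $d$ whose leaves are $G$ and which gives each $i$ at least $x_i$. This cost does not increase with $d$, and it scales linearly with the demands. Clearly $\kappa_1(G)=|G|\max_{i\in G}x_i$. If $G$ is partitioned into $H_1,\ldots,H_K$, then paying $K$ firms equally shows that
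\begin{equation}\label{eq:join}
\kappa_{d+1}(G)\le K\max_j\kappa_d(H_j).
\end{equation}

\begin{lemma}\label{lem:pack}
Suppose that $G$ is divided into at most $M$ classes and that every demand is at most $\eta b$. Suppose also that $\kappa_d(H)\le\rho b$ for every nonempty subset $H$ of a class with $x(H)\le(1+\eta)b$. Then $\kappa_{d+1}(G)\le\rho\,(x(G)+Mb)$.
\end{lemma}

\begin{proof}
Cut each class greedily into chunks, closing a chunk as soon as its total demand reaches $b$. Every chunk has total demand at most $(1+\eta)b$. There are at most $x(G)/b$ closed chunks and at most $M$ others. Apply \eqref{eq:join}.
\end{proof}

The next lemma says that $d$ tiers serve a window of Ackermann width almost without waste. To keep the waste independent of $d$, we always serve the largest demands with two tiers. The remaining demands are exponentially smaller, so the recursion on them wastes much less.

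\begin{lemma}\label{lem:window}
Let $d\ge2$ and $k\ge8$ be integers. If all demands in $G$ lie in $[A_{d-1}(k)^{-7},\,k^{-7}]$, then
\[
\kappa_d(G)\le\Big(1+\frac4k\Big)\Big(x(G)+\frac1k\Big).
\]
\end{lemma}

\begin{proof}
We first show that if all demands lie in $[2^{-7k},k^{-5}]$, then
\begin{equation}\label{eq:base}
\kappa_2(G)\le\Big(1+\frac1k\Big)^2\Big(x(G)+\frac1k\Big).
\end{equation}
Since $(1+1/k)^{k^3}\ge2^{k^2}\ge2^{7k}$, we can divide $G$ into at most $k^3$ classes within which demands differ by a factor of at most $1+1/k$. A subset $H$ of a class has $\kappa_1(H)\le(1+1/k)x(H)$. Lemma~\ref{lem:pack} with $b=k^{-4}$, $\eta=1/k$ and $\rho=(1+1/k)^2$ gives \eqref{eq:base}. This also proves the lemma for $d=2$.

Assume the lemma for some $d\ge2$ and all $k\ge8$, and let the demands lie in $[A_d(k)^{-7},k^{-7}]$. Put $b:=k^{-2}$, $\eta:=k^{-5}$ and $y_i:=x_i/b$, so that $A_d(k)^{-7}<y_i\le k^{-5}$. Let $k_1:=2^k$ and $k_{j+1}:=A_{d-1}(k_j)$. Then $k_k\ge A_{d-1}^{(k-1)}(2)=A_d(k)$. Hence the following $k$ classes cover $G$:
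\[
C_0:=\{i:y_i>k_1^{-7}\},\qquad C_j:=\{i:k_{j+1}^{-7}<y_i\le k_j^{-7}\}\quad(1\le j<k).
\]
Let $H$ be a nonempty subset of a class with $\sum_{i\in H}y_i\le1+\eta$. If $H\subseteq C_0$, then \eqref{eq:base} applied to the demands $y_i$ gives
\[
\frac{\kappa_d(H)}b\le\Big(1+\frac1k\Big)^2\Big(1+\frac1{k^5}+\frac1k\Big)\le1+\frac4k.
\]
If $H\subseteq C_j$ with $j\ge1$, then the induction hypothesis with parameter $k_j\ge2^k\ge32k$ gives
\[
\frac{\kappa_d(H)}b\le\Big(1+\frac4{k_j}\Big)\Big(1+\frac1{k^5}+\frac1{k_j}\Big)\le1+\frac4k.
\]
Lemma~\ref{lem:pack} with $M=k$ and $\rho=1+4/k$ completes the induction.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $d\ge2$ and $k\ge8$ be integers. Let $G$ have at most $n$ agents, with nonnegative demands that are at most $k^{-7}$ and sum to at most $1$. Then $G$ can be partitioned into at most $(\lambda_d(n)-\lambda_d(k))^++11$ groups with the following property. The demands of each group are met by an ND pay tree of depth at most $d$ and budget at most $1/2$, and these budgets sum to at most $4$.
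\end{lemma}

\begin{proof}
Let $k_1:=k$, $k_{j+1}:=A_{d-1}(k_j)$ and $m:=(\lambda_d(n)-\lambda_d(k))^++1$. Since $k>A_d(\lambda_d(k)-1)$, equation \eqref{eq:iter} gives $k_{m+1}\ge A_d(\lambda_d(k)-1+m)\ge n$. Raise every demand below $k_{m+1}^{-7}$ to that value. The total demand is then at most $9/8$, and every demand lies in one of the $m$ windows $[k_{j+1}^{-7},k_j^{-7}]$. Assign each agent to one such window.

Cut each window greedily into groups of total demand at most $1/8$, closing a group when the next agent does not fit. A closed group has total demand above $1/8-8^{-7}>1/9$. So there are at most $10$ closed groups, and at most one other group in each window. By Lemma~\ref{lem:window}, a group $H$ in window $j$ costs at most $\frac32(x(H)+1/k_j)\le3/8$. Since $\sum_j1/k_j\le2/8$, the costs sum to at most $\frac32(\frac98+\frac28+\frac{10}8)<4$.
\end{proof}

For the few agents with large demands we use the dyadic partition of \cite{dls26}.

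\begin{lemma}\label{lem:top}
If $x(G)\le1$, then the agents of $G$ with demand above $8^{-7}$ can be partitioned into at most $21$ groups $H$, each with $\kappa_1(H)\le x(G)$.
\end{lemma}

\begin{proof}
There are fewer than $8^7=2^{21}$ such agents. Rank them by decreasing demand, and let group $j\in\{0,\ldots,20\}$ contain the ranks $2^j,\ldots,2^{j+1}-1$. Its cost is at most $2^j$ times the demand of rank $2^j$, which is at most $x(G)$.
\end{proof}

The negative term in Theorem~\ref{thm:main} comes from the next observation: if the price is large, the first windows are empty.

\begin{lemma}\label{lem:small}
Let $f$ be submodular, let $S^*$ maximize $g$, and let $P>1$. If $f(\{i\})-c_i\le\OPT/P$ for every agent $i$, then $P\le n$ and $a_i(S^*)\le1/(P-1)$ for all $i\in S^*$.
\end{lemma}

\begin{proof}
Write $a_i=a_i(S^*)$, $\bar a=a(S^*)$, $F=f(S^*)$ and $m_i=F-f(S^*\setminus\{i\})$. Since $m_i\le f(\{i\})$,
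\[
(1-\bar a)f(\{i\})\le(1-a_i)f(\{i\})\le f(\{i\})-c_i\le(1-\bar a)F/P.
\]
So $m_i\le f(\{i\})\le F/P$, and subadditivity gives $P\le n$. By optimality and \eqref{eq:mono},
\[
(1-\bar a)F\ge g(S^*\setminus\{i\})\ge(1-\bar a+a_i)(F-m_i).
\]
Hence $a_i(F-m_i)\le m_i$, which gives $a_i\le1/(P-1)$.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $d\ge2$ and $\beta\ge1$, $\PoND_d(n,\beta)\le\Lambda_d(n,\beta)^++43$.
\end{lemma}

\begin{proof}
Fix an instance with optimal team $S^*$. Let $U:=\OPT_d(\beta)$, which is positive because some single agent is profitable. Let $P:=\OPT/U$, and assume $P\ge2$. Use the thresholds $a_i=a_i(S^*)$ as demands, and let $\bar a=a(S^*)<1$. By \eqref{eq:mono}, these demands suffice to motivate any subset of $S^*$. Put $z:=\beta(P-1)$ and $k:=\max\{8,\lfloor z^{1/7}\rfloor\}$. We divide $S^*$ into three parts.

First, the agents with $a_i>8^{-7}$ form at most $21$ groups by Lemma~\ref{lem:top}. Second, the remaining agents with $a_i\ge1/z$ form one group. Hiring a single agent is always allowed, so Lemma~\ref{lem:small} gives $a_i\le\beta/z$, and paying this group its demands is $\beta$-ND. Each of these $22$ groups $H$ can be hired directly with payroll at most $\bar a$. Therefore $(1-\bar a)f(H)\le U$.

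Third, all other agents have $a_i\le k^{-7}$. Lemma~\ref{lem:cover} divides them into groups $H_1,\ldots,H_t$ with budgets $b_j\le1/2$. For these, $f(H_j)\le U/(1-b_j)\le(1+2b_j)U$. By subadditivity,
\[
P=\frac{(1-\bar a)f(S^*)}U\le22+t+8\le(\lambda_d(n)-\lambda_d(k))^++41.
\]

It remains to replace $k$ by $\beta+y$, where $y:=\lambda_d(n)$. Suppose that $\beta+y\le3\beta P$. Then $\beta+y\le6z\le6(k+1)^7\le2^{2^k}$, so $\lambda_d(\beta+y)\le\lambda_d(k)+2$ by \eqref{eq:exp}, and the claim follows. Otherwise $y>2\beta P$, so $P<y/2$ and $\beta<y$. Then $\lambda_d(\beta+y)\le\lceil\log(2y)\rceil\le y/2+3$, and $\Lambda_d(n,\beta)\ge y/2-3>P-3$.
\end{proof}

We turn to the lower bound. Since two tiers defeat the known hard instance, we build new ones by induction on the depth.

Consider a set of items with positive weights. A pay tree \emph{funds} an item if the item is one of its leaves and has a share at least its weight. The tree may have other leaves, which we ignore. A \emph{profile} is a finite set of items of total weight $1$. Its \emph{size} is the reciprocal of its smallest weight, which bounds the number of its items. A profile is \emph{$(d,k)$-hard} if every $k$-ND pay tree of depth at most $d$ and budget at most $k$ funds items of total weight at most $1/k$. Such a profile has size at least $k$, because a single node can fund any one item.

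The key step stacks profiles that become harder very quickly. To fund any item of one profile, the root must have few children, and then all later profiles are out of reach.

\begin{lemma}\label{lem:stack}
Let $d\ge0$ and $q\ge2$. Let $X_1,\ldots,X_m$ be disjoint profiles, where $X_j$ is $(d,k_j)$-hard and has size at most $N_j$. Suppose that $k_1\ge q$ and $k_{j+1}\ge2q^3N_j$ for all $j<m$. Then every $q$-ND pay tree of depth at most $d+1$ and budget at most $q$ funds weight at most $1+1/q$ in $X_1\cup\cdots\cup X_m$.
\end{lemma}

\begin{proof}
Let $j$ be the first index such that an item of $X_j$ is funded. We may assume that $j<m$ and that the tree is not a single node. The funded item is a child of the root or lies below one, and that child has share at least $1/N_j$. Every child of the root therefore has share at least $1/(qN_j)$, so there are at most $q^2N_j$ children.

The subtree of each child is $q$-ND, and has depth at most $d$ and budget at most $q$. Since $q\le k_\ell$, it funds weight at most $1/k_\ell$ in $X_\ell$. Moreover $k_{\ell+1}\ge2N_\ell\ge2k_\ell$. The total funded weight is thus at most
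\[
1+q^2N_j\sum_{\ell>j}\frac1{k_\ell}\le1+\frac{2q^2N_j}{k_{j+1}}\le1+\frac1q.\qedhere
\]
\end{proof}

Averaging $2k$ stacked profiles gives a profile that is hard for one more tier. Its size is obtained by iterating the previous size bound, which is the Ackermann recursion. We carry out this computation in Appendix~\ref{app}, and obtain the following.

\begin{lemma}\label{lem:hard}
Let $d\ge2$ and $\beta\ge1$, and suppose that $m:=\Lambda_d(n,\beta)-6\ge1$. There are an integer $q\ge\max\{\beta,m^3\}$ and a set of fewer than $n$ items of total weight $m$, in which every $q$-ND pay tree of depth at most $d$ and budget at most $q$ funds weight at most $1+1/q$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For all $d\ge2$ and $\beta\ge1$, there is an instance with $n$ agents and additive $f$ in which $\OPT/\OPT_d(\beta)\ge\Lambda_d(n,\beta)-8$.
\end{lemma}

\begin{proof}
The ratio is always at least $1$, so assume $m:=\Lambda_d(n,\beta)-6\ge2$. Take the items of Lemma~\ref{lem:hard}, with weights $w_i$. Each becomes an agent with $f(\{i\})=w_i/m$ and $c_i=w_i^2/m^3$, so his threshold is $w_i/m^2$. Add agents who contribute nothing until there are $n$. Hiring all the items gives reward $1$ at payroll $1/m$, so $\OPT\ge1-1/m$.

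Take any $\beta$-ND hierarchy with at most $d$ tiers and multiply its shares by $m^2$. The result is a $q$-ND pay tree of budget $m^2\le q$ that funds the whole team. The reward of the team is therefore at most $(1+1/q)/m$. Hence the ratio is at least $(m-1)/(1+1/q)\ge m-2$.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} together prove Theorem~\ref{thm:main}.

\begin{remark}
The lower bound uses the wage ratio only to bound the number of children of a node by $q$ times its payroll divided by its largest payment. Theorem~\ref{thm:main} therefore also holds under the weaker rule that no payment of an employer exceeds $\beta$ times its \emph{average} payment.
\end{remark}

The leading term of the price extends beyond submodular rewards and binary actions. Appendix~\ref{app} recalls the model of \cite{defk25,fgps26} and proves the following.

\begin{theorem}\label{thm:xos}
For XOS rewards with combinatorial actions and every $d\ge2$, the price of equal pay with $d$ tiers of cooperatives is at most $\lambda_d(n)+O(\sqrt{\lambda_d(n)})$. For fixed $d$ and $\beta$, the price of $\beta$-non-discrimination in this model is therefore $(1+o(1))\lambda_d(n)$.
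\end{theorem}

\section{Constant PoND and Arbitrary Rewards}\label{sec:deep}

Theorem~\ref{thm:main} is uniform in $d$, so we may let the depth grow with $n$. The price then changes from unbounded to bounded within three tiers.

\begin{corollary}\label{cor:depth}
If $d\ge\max\{2,\alpha(n)\}$, then $\PoND_d(n,\beta)\le45$ for every $\beta\ge1$. For every fixed $\beta$, $\PoND_{\alpha(n)-3}(n,\beta)\to\infty$ as $n\to\infty$.
\end{corollary}

\begin{proof}
If $d\ge\alpha(n)$, then $\lambda_d(n)\le3$ and $\Lambda_d(n,\beta)\le2$. For the second claim, let $D:=\alpha(n)\ge5$. By \eqref{eq:iter},
\[
n>A_{D-1}(3)=A_{D-2}(4)=A_{D-3}(A_{D-2}(3)).
\]
So $y:=\lambda_{D-3}(n)>A_{D-2}(3)$ tends to infinity, and so does $\Lambda_{D-3}(n,\beta)\ge y-\lceil\log(\beta+y)\rceil$.
\end{proof}

So far the principal has been free to dismiss most of the optimal team. With complementarities she may need all of it. The natural measure is then the payroll of a \emph{given} team $S$. Taking the thresholds $a_i(S)$ as demands, the least payroll with equal pay and $d$ tiers is $\kappa_d(S)$; a value above $1$ means that the team is unaffordable. Under direct hiring, $\kappa_1(S)/a(S)$ can be arbitrarily close to $n$.

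\begin{theorem}\label{thm:general}
Let $f$ be any monotone reward function and $S$ any nonempty team with finite thresholds.
\begin{enumerate}
\item[(a)] Let $k\ge8$ be an integer and $d=\max\{2,\alpha(n)\}$. If $a(S)\le1$ and $a_i(S)\le k^{-7}$ for all $i\in S$, then $\kappa_d(S)\le a(S)+7/k$.
\item[(b)] For every $d\ge3$, $\kappa_d(S)\le(\lambda_{d-1}(n)+32)\,a(S)$.
\end{enumerate}
Conversely, for every $d\ge3$ there is a team $S$ of at most $n$ agents, all of whom are needed for success, with $\kappa_d(S)\ge(\Lambda_{d-1}(n,1)-8)\,a(S)$.
\end{theorem}

\begin{proof}
For (a), note that $A_{d-1}(k)\ge A_{d-1}(4)=A_d(3)\ge n$. Raising all demands to at least $A_{d-1}(k)^{-7}$ therefore adds at most $1/k$ to their sum. Lemma~\ref{lem:window} gives $\kappa_d(S)\le(1+4/k)(a(S)+2/k)\le a(S)+7/k$.

For (b), scale the demands so that they sum to $1$. Lemma~\ref{lem:top} and Lemma~\ref{lem:cover} with $k=8$ divide $S$ into at most $\lambda_{d-1}(n)+32$ groups $H$ with $\kappa_{d-1}(H)\le1$. Apply \eqref{eq:join}.

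For the converse, assume $m:=\Lambda_{d-1}(n,1)-6\ge2$, since otherwise there is nothing to prove. Take the items of Lemma~\ref{lem:hard} for depth $d-1$, and add one item of weight $m^2$. Suppose that an ND pay tree of depth at most $d$ funds all items with a budget below $(m-1)m^2\le q$. All children of its root have the same share, which is at least $m^2$, so there are fewer than $m-1$ of them. Their subtrees fund weight less than $(m-1)(1+1/q)\le m$ among the original items, a contradiction. The least budget is thus at least $(m-1)m^2\ge(m-2)(m^2+m)$, while the total weight is $m^2+m$. Let the items be the team $S$, let $f(S)=1$ and $f(T)=0$ for $T\subsetneq S$, and take costs proportional to the weights. The thresholds then equal the costs.
\end{proof}

In part (a) the team is unchanged, and every member receives at least his threshold. The principal loses at most $7f(S)/k$. Equal pay within every firm is thus compatible with approximately any distribution of small shares across the organization.

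\section{Tight Results for For-Profit Firms}\label{sec:profit}

We now let each firm $u$ keep the difference $s_u-p_u$. The principal designs the tree, but she cannot enforce the offers of a firm. These offers are seen only by its own contractors, so a deviation does not change the behavior of anyone outside its subtree. Let $S$ be the team and $S_u$ the set of agents below $u$.

One deviation is always available: make no offers and keep the whole share. We call a hierarchy \emph{self-enforcing} if no firm gains from it, that is, if
\begin{equation}\label{eq:self}
(s_u-p_u)f(S)\ge s_uf(S\setminus S_u)\qquad\text{for every firm }u.
\end{equation}
This is the usual incentive constraint for an agent whose cost is the expected wage bill of $u$.

Our lower bound needs only \eqref{eq:self}. Our upper bound satisfies a full best-response condition. A $\beta$-ND hierarchy with at most two tiers is \emph{stable} if no firm $u$ can raise its expected profit $(s_u-p_u)f(S)$ by retaining a subset $T\subseteq S_u$ and offering it $\beta$-ND shares under which it works, given that $S\setminus S_u$ works. Taking $T=\emptyset$ shows that a stable hierarchy is self-enforcing.

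\begin{theorem}\label{thm:profit}
Let $\beta\ge1$ and $L:=1+\log n/\log(2\beta)$. For submodular $f$, some stable $\beta$-ND hierarchy with at most two tiers has utility $\Omega(\OPT/\sqrt L)$. There is an instance with additive $f$ in which every self-enforcing $\beta$-ND hierarchy, of any depth, has utility $O(\OPT/\sqrt L)$.
\end{theorem}

The square root comes from a markup. A firm that produces a $1/K$ fraction of the reward must be paid $K$ times its payroll. If each of $L$ scales needs a payroll of about $1/L$, then hiring $K$ of them through firms costs about $K^2/L$.

For the upper bound we must also prevent partial deviations. A firm may wish to dismiss some agents in order to lower the wages of the others, and this changes the incentives of every other firm. We control these effects with a multiplicative potential.

\begin{lemma}\label{lem:profit-upper}
Let $f$ be submodular and $K:=\lceil\sqrt L\rceil$. Some stable $\beta$-ND hierarchy with at most two tiers has utility at least $\OPT/(104K)$.
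\end{lemma}

\begin{proof}
If hiring a single agent directly yields $\OPT/(16K+1)$, we are done. Otherwise Lemma~\ref{lem:small} gives $n>16K$ and $a_i:=a_i(S^*)\le1/(16K)$ for all $i$ in an optimal team $S^*$.

Let $J:=\lceil\log n/\log(2\beta)\rceil\le K^2$. For $j=1,\ldots,J$, class $j$ consists of the agents with $(2\beta)^{-j}<a_i\le(2\beta)^{-j+1}$, and for them we set $x_i:=\max\{a_i,2(2\beta)^{-j}\}\le2a_i$. The remaining agents have $a_i\le1/n$. They form a last class, with $x_i:=1/n$. The payments $x_i$ are $\beta$-ND within each class. Also $a_i\le x_i\le1/(8K)$ and $x(S^*)\le3$.

List the agents class by class and cut the list greedily into segments. Close a segment when the next agent would raise its total above $1/(4K)$ or its number of classes above $K$. A segment closed for the first reason has total above $1/(8K)$, so there are at most $24K$ of these. A segment closed for the second reason contains the last members of $K$ of the first $J$ classes, so there are at most $K$ of these. Hence there are at most $26K$ segments. By subadditivity, some segment $G$ has $f(G)\ge\OPT/(26K)$.

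Let $R_1,\ldots,R_h$, with $h\le K$, be the nonempty intersections of $G$ with the classes. Each will be assigned to a firm with share $s:=1/(2K)$. For $T\subseteq G$, let $\pi_j(T)$ be the least total of $\beta$-ND shares for $T\cap R_j$ that give each of its members $i$ at least $a_i(T)$. By \eqref{eq:mono}, $\pi_j(T')\le\pi_j(T)$ whenever $T'\subseteq T$, and $\sum_j\pi_j(G)\le x(G)\le s/2$. Choose $T\subseteq G$ to maximize
\[
\Phi(T):=f(T)\prod_{j=1}^h\big(s-\pi_j(T)\big).
\]
Firm $j$ hires $T\cap R_j$ at payroll $\pi_j(T)$, and firms that hire nobody are deleted.

Suppose that firm $j$ gains by dismissing some agents, which leaves the team $T'\subseteq T$. Then $f(T')(s-\pi_j(T'))>f(T)(s-\pi_j(T))$. The other factors of $\Phi$ are positive and do not decrease, so $\Phi(T')>\Phi(T)$, a contradiction. The hierarchy is therefore stable. Finally,
\[
s^hf(T)\ge\Phi(T)\ge\Phi(G)\ge s^hf(G)\Big(1-\sum_j\frac{\pi_j(G)}s\Big)\ge\frac{s^hf(G)}2.
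\]
The principal pays at most $Ks=1/2$, so her utility is at least $f(G)/4$.
\end{proof}

For the lower bound we use the instance of \cite{dls26}, with the growth factor adapted to $\beta$. Additional tiers do not help because \eqref{eq:self} forces every firm to have a large share. The wage ratio then forces a large share on every agent who is paid alongside a firm.

\begin{lemma}\label{lem:profit-lower}
There is an instance with $n$ agents and additive $f$ in which every self-enforcing $\beta$-ND hierarchy has utility at most $22\,\OPT/\sqrt L$.
\end{lemma}

\begin{proof}
No hierarchy has utility above $\OPT$, so assume $L\ge6$. Let $r:=\lceil2\beta\rceil\le(2\beta)^2$ and $M:=\lfloor\log_rn\rfloor\ge(L-3)/2\ge L/4$. For $j=0,\ldots,M-1$, group $j$ has $r^j$ agents with $f(\{i\})=1/(Mr^j)$ and $c_i=f(\{i\})^2/2$. Any remaining agents contribute nothing. Each threshold is $f(\{i\})/2$, so hiring all groups shows $\OPT\ge1/2$.

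If a set $H$ avoids the groups below $j$ and has $|H|\le yr^{j+1}$, then summing over the groups gives
\begin{equation}\label{eq:count}
f(H)\le\frac1M\Big(1+\sum_{t\ge0}\min\{1,y2^{-t}\}\Big).
\end{equation}
We claim that a nonempty set $H$ of sibling agents with total share $p$ satisfies
\begin{equation}\label{eq:convex}
f(H)\le5\sqrt{p/M}.
\end{equation}
If $Mp<1$, this follows from $f(H)\le2p$. Otherwise let $j$ be the first group that meets $H$. Every member of $H$ has share at least $1/(2\beta Mr^j)$, so $|H|\le Mp\,r^{j+1}$. Using $\min\{1,z\}\le\sqrt z$ in \eqref{eq:count} gives $f(H)\le(1+4\sqrt{Mp})/M$, and \eqref{eq:convex} follows.

Fix a self-enforcing $\beta$-ND hierarchy with reward $F=f(S)>0$. We show that $F^2\le28/M$. If there are no firms, this follows from \eqref{eq:convex}. Otherwise call a firm \emph{terminal} if all its children are agents. Every agent in $S$ is either a child of a terminal firm or a sibling of a firm. Let $F_1$ and $F_2$ be the rewards of these two kinds of agents. Since $f$ is additive, \eqref{eq:self} reads
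\begin{equation}\label{eq:markup}
s_uf(S_u)\ge p_uF.
\end{equation}

For a terminal firm, \eqref{eq:convex} and \eqref{eq:markup} give $s_u\ge MFf(S_u)/25$. No terminal firm lies below another, so their shares sum to at most $1$. Hence $F_1\le25/(MF)$.

Every firm has $p_u\ge\sum_{i\in S_u}s_i\ge f(S_u)/2$, so \eqref{eq:markup} gives $s_u\ge F/2$. An agent who is a sibling of a firm thus has share at least $F/(2\beta)\ge F/r$, and there are at most $r/F$ such agents. By \eqref{eq:count} with $j=0$ and $y=1/F$, we get $F_2\le(1+2/F)/M\le3/(MF)$.

Therefore $F\le28/(MF)$. The utility is at most $F\le\sqrt{112/L}\le22\,\OPT/\sqrt L$.
\end{proof}

Theorem~\ref{thm:profit} is the combination of Lemmas~\ref{lem:profit-upper} and~\ref{lem:profit-lower}.

\section{Conclusion}

The nearly logarithmic price of equal pay is a feature of direct hiring. When the same rule is imposed on every firm in a tree of cooperatives, the price for submodular rewards follows the inverse Ackermann hierarchy. When the firms keep a profit and make private offers, it stops at $\Theta(\sqrt{\log n})$. A rule that is meant to compress pay across a whole organization therefore has to reach across the boundaries of its firms.

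Several questions remain. We have not determined the exact constant to which the price falls with unlimited depth. Our bounds are worst-case, and it would be useful to approximate the best $d$-tier hierarchy for a given instance efficiently. It would also be interesting to let the agents form the cooperatives themselves, and to ask which hierarchies then survive.

\appendix

\section*{Appendix}

\section{Missing Proofs from Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We prove the following two statements by a joint induction.
\begin{itemize}
\item[$\mathbf H_d$] ($d\ge1$) For every integer $k\ge512$ there is a $(d,k)$-hard profile of size at most $A_d(k^2)^{1/4}$.
\item[$\mathbf W_d$] ($d\ge2$) For all integers $q\ge512$ and $1\le m\le q$ there are $m$ disjoint profiles, each of size at most $\frac1mA_d(m+\lambda_d(q^2)+1)^{1/4}$, such that every $q$-ND pay tree of depth at most $d$ and budget at most $q$ funds weight at most $1+1/q$ in their union.
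\end{itemize}

We use the following \emph{averaging step}. Let $m=2k$ and $q=2k^2$. Take $m$ disjoint profiles of size at most $Z$, in whose union every $q$-ND pay tree of depth at most $d$ and budget at most $q$ funds weight at most $1+1/q$. Dividing all weights by $m$ gives one profile of size at most $mZ$. Multiplying the shares of a $k$-ND pay tree of budget at most $k$ by $m$ gives a $q$-ND pay tree of budget at most $q$. So if its depth is at most $d$, the original tree funds weight at most $(1+1/q)/m\le1/k$ in the new profile. The new profile is therefore $(d,k)$-hard.

\smallskip
\emph{Proof of $\mathbf H_1$.} The uniform profile on $\ell$ items is $(0,\ell)$-hard and has size $\ell$. Apply Lemma~\ref{lem:stack} with $m=2k$, $q=2k^2$ and $N_j=k_j=q(2q^3)^{j-1}$, and then average. This gives a $(1,k)$-hard profile of size at most
\[
mq(2q^3)^{m-1}\le(2q^3)^m=(16k^6)^{2k}\le k^{14k}\le2^{k^2/4},
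\]
where the last step uses $56\log k\le k$ for $k\ge512$.

\smallskip
\emph{$\mathbf H_d$ implies $\mathbf W_{d+1}$.} Define
\[
k_1:=q,\qquad N_j:=A_d(k_j^2)^{1/4},\qquad k_{j+1}:=\lfloor N_j^2\rfloor.
\]
If $k_j\ge q$, then $N_j\ge2^{q^2/4}\ge4q^3$, and so $k_{j+1}\ge N_j^2/2\ge2q^3N_j$. In particular $k_{j+1}\ge q$, and the $N_j$ increase. By $\mathbf H_d$ there are $(d,k_j)$-hard profiles of size at most $N_j$, and Lemma~\ref{lem:stack} gives the required bound on the funded weight.

To bound the sizes, note that $k_{j+1}^2\le A_d(k_j^2)$. By \eqref{eq:iter},
\[
N_m^4\le A_d^{(m)}(q^2)\le A_{d+1}\big(m+\lambda_{d+1}(q^2)\big).
\]
Since $m\le N_m$ and $N_m^4$ is an integer of at least $4$,
\[
(mN_m)^4\le(N_m^4)^2\le2^{N_m^4}\le A_d(N_m^4)\le A_{d+1}\big(m+\lambda_{d+1}(q^2)+1\big).
\]

\emph{$\mathbf W_d$ implies $\mathbf H_d$.} Apply $\mathbf W_d$ with $m=2k$ and $q=2k^2$, and average. The size bound holds because
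\[
m+\lambda_d(q^2)+1\le2k+\lceil\log(4k^4)\rceil+1\le k^2.
\]

\smallskip
We now prove the lemma. Let $x:=\lambda_d(\beta+\lambda_d(n))$, so that $m=\lambda_d(n)-x-6$. Put $Z:=A_d(x)\ge\max\{2,\beta,m\}$ and $q:=A_d(x+3)$. Since $d\ge2$, we have $q\ge2^{2^{2^Z}}\ge\max\{512,Z^3\}$. Also $q^2\le2^q$, so $\lambda_d(q^2)\le x+4$ by \eqref{eq:exp}. The union of the profiles given by $\mathbf W_d$ has total weight $m$, and its number of items is at most
\[
A_d(m+x+5)=A_d(\lambda_d(n)-1)<n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
In the model of \cite{defk25}, the agents have disjoint finite sets of actions with nonnegative additive costs $c$, and each agent takes any subset of his actions. The reward $f$ is a function of the set of all actions taken. It is \emph{XOS} if it is a pointwise maximum of nonnegative additive functions; it is then monotone and subadditive. A hierarchy of cooperatives determines the agents' shares, and the principal selects a pure Nash equilibrium.

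Let $(a_i)$ be an optimal unconstrained contract and $S=\bigcup_iS_i$ its equilibrium, where $S_i$ is the set of actions of agent $i$. Write $S_G:=\bigcup_{i\in G}S_i$ and $S_{-i}:=S\setminus S_i$. Let agent $1$ have the largest share. Since $\sum_ia_i<1$, all other shares are at most $1/2$. Let $U$ be the best utility of an ND hierarchy of cooperatives with at most $d$ tiers, and let $y:=\lambda_d(n)$.

\smallskip
\emph{Hiring a group.} We recall the scaling argument of \cite{defk25b}. Suppose that the agents of a set $G$ receive positive shares $s_i\ge Ra_i$ with $R>1$, and that all others receive nothing. Let $Y$ maximize
\[
f(Y)-\sum_{i\in G}\frac{c(Y_i)}{s_i}
\]
over the action profiles in which only agents of $G$ act. A profitable deviation by an agent of $G$ would increase this expression, so $Y$ is an equilibrium.

Let $w\le f$ be additive with $w(S)=f(S)$. Since $S$ is an equilibrium, $c(S_i)\le a_i(f(S)-f(S_{-i}))\le a_iw(S_i)$. Hence $\sum_{i\in G}c(S_i)/s_i\le f(S_G)/R$. Comparing $Y$ with $S_G$ gives $f(Y)\ge(1-1/R)f(S_G)$.

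Now suppose that an ND pay tree of depth at most $d$ and budget $b\le1/2$ meets the demands $a_i$ of $G$. Multiply its shares by $R=1/\sqrt b$ and turn its firms into cooperatives. The principal pays at most $\sqrt b$, so
\[
f(S_G)\le\frac U{(1-\sqrt b)^2}\le(1+16\sqrt b)\,U.
\]

\emph{All agents but the first.} Let each agent $i\ne1$ with $a_i>8^{-7}$ form his own group, with budget $a_i$. There are at most $8^7$ of them. Divide the other agents $i\neq 1$ by Lemma~\ref{lem:cover} with $k=8$. In total there are $t\le y+O(1)$ groups, whose budgets $b_j\le1/2$ sum to at most $5$. By subadditivity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rest}
f(S_{-1})\le\big(t+16\sqrt{5t}\big)U\le\big(y+O(\sqrt y)\big)U.
\end{equation}

\emph{The first agent.} Let $\varepsilon:=1-a_1$ and $\eta:=1/(2\sqrt y)$. Hire agent $1$ alone with share $s:=1-\eta\varepsilon$, and let $Y$ be his best response. Then $U\ge\eta\varepsilon f(Y)$. The optimality of $Y$, and the equilibrium condition for $S$ together with monotonicity, give
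\[
sf(Y)-c(Y)\ge sf(S_1)-c(S_1),\qquad a_1f(S)-c(S_1)\ge a_1f(Y)-c(Y).
\]
Add these inequalities, and use $f(S)\le f(S_1)+f(S_{-1})$ and $s-a_1=(1-\eta)\varepsilon$. This yields
\[
\varepsilon f(S_1)\le\varepsilon f(Y)+\frac{a_1}{1-\eta}f(S_{-1}).
\]
Therefore
\[
\OPT\le\varepsilon\big(f(S_1)+f(S_{-1})\big)\le\frac U\eta+\frac{f(S_{-1})}{1-\eta}\le\big(y+O(\sqrt y)\big)U,
\]
where the last step uses \eqref{eq:rest}.

An ND hierarchy is $\beta$-ND for every $\beta$, so this upper bound holds for all wage ratios. The lower bound follows from the instance of Lemma~\ref{lem:lower}, because Lemma~\ref{lem:hard} also allows leaves that are not funded, and $\Lambda_d(n,\beta)=(1-o(1))\lambda_d(n)$ for fixed $d$ and $\beta$.
\end{proof}

\end{document}
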